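\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\te}{r_{\mathrm{te}}}
\newcommand{\tr}{r_{\mathrm{tr}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}_n}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Fast Rate Generalization Error Bounds:\\ The Training Sample as Witness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Manton, Aickelin and Zhu bounded the excess risk of a learning algorithm by a linear combination of its empirical excess risk and its individual sample mutual information. Their $(\eta,c)$-central condition restricts both tails of the test loss. The bound is void at $c=0$, which is all that exp-concavity provides for unbounded losses. We prove a stronger inequality, with the same right-hand side, that remains informative at $c=0$. It shows that large test losses are harmless when comparable losses occur on the training sample. A converse then determines, up to absolute constants, when the bound holds under the ordinary central condition. In particular, uniform stability of constant order suffices, and our constant for this case is asymptotically optimal. For exp-concave losses and the Gibbs algorithm with a log-concave prior, no further assumption is needed. The constant is dimension-free and has the optimal logarithmic growth in the inverse temperature. For tempered and ordinary posteriors, the bound is within an absolute factor of the true excess risk on every such problem.
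\end{abstract}

\section{Introduction}
Bounds based on mutual information \cite{russo,xu,bu} depend on both the algorithm and the data distribution, but in their basic form they scale with the square root of the information. Wu, Manton, Aickelin and Zhu \cite{wu,wu2} obtained a linear dependence:
\begin{equation}\label{eq:intro}
\E[\mathcal R(W)]\le \frac1c\Big(\E[\hat{\mathcal R}(W,\cS)]+\frac1{\eta n}\sum_{i=1}^n I(W;Z_i)\Big).
\end{equation}
Here $W$ is learned from $\cS=(Z_1,\dots,Z_n)$, and $\mathcal R$ and $\hat{\mathcal R}$ are the true and empirical excess risks. The constants come from their $(\eta,c)$-central condition.

The two constants have different roles. The parameter $\eta$ controls the lower tail of the excess loss, and it comes for free with an exp-concave loss or a well-specified log-loss. The parameter $c$ controls the upper tail on test data. In \cite{wu} it is obtained from a sub-Gaussian or Bernstein condition, or from the witness condition of Gr\"unwald and Mehta \cite{gm}. For unbounded losses such as the log-loss, $c$ may be zero, or may decay with the dimension.

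We show that \eqref{eq:intro} needs much less, because its empirical term already pays for every large loss that occurs on the training sample. Our contributions are the following.
\begin{itemize}
\item We strengthen \eqref{eq:intro} for all learning algorithms and extend it to $c=0$ (Theorem~\ref{thm:main}). We also prove a converse, which gives a necessary and sufficient condition for a bound of this form under the ordinary central condition (Theorem~\ref{thm:converse}).
\item We deduce that the assumption $c>0$ can be dropped for algorithms that are uniformly stable or differentially private with a parameter of constant order. For stable algorithms our constant is optimal within a factor of $5$, and is asymptotically exact.
\item For exp-concave losses we prove the bound for log-barrier regularized ERM and for the Gibbs algorithm with any log-concave prior. No boundedness, Lipschitz, Bernstein or witness assumption is used, and the constants do not depend on the dimension. For the Gibbs algorithm we give matching lower bounds (Theorem~\ref{thm:gibbs}).
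\end{itemize}

\section{Problem formulation}
A learning tuple $(\mu,\ell,\cW,\mathcal A)$ consists of a data distribution $\mu$ on $\mathcal Z$, a loss $\ell:\cW\times\mathcal Z\to(-\infty,\infty]$, a hypothesis class $\cW$, and a possibly randomized algorithm $\mathcal A$. The algorithm maps $\cS\sim\mu^{\otimes n}$ to $W\in\cW$. As in \cite{wu}, we fix a minimizer $w^*$ of the true risk, and we take $\ell(w^*,\cdot)$ to be finite and integrable. Put
\[
r(w,z)=\ell(w,z)-\ell(w^*,z),\qquad \mathcal R(w)=\E_{Z\sim\mu}[r(w,Z)],\qquad
\hat{\mathcal R}(w,\cS)=\frac1n\sum_{i=1}^n r(w,Z_i).
\]
The \emph{test excess loss} is $\te=r(W,Z)$, where $Z\sim\mu$ is independent of $W$. The \emph{training excess loss} is $\tr=r(W,Z_U)$, where $U$ is an independent uniform index in $\{1,\dots,n\}$. We abbreviate
\[
R=\E[\te]=\E[\mathcal R(W)],\qquad \hat R=\E[\tr]=\E[\hat{\mathcal R}(W,\cS)],\qquad
\bar I=\frac1n\sum_{i=1}^n I(W;Z_i).
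\]
Logarithms are natural, $D$ is the Kullback--Leibler (KL) divergence, and $x_+=\max\{x,0\}$. Two samples are \emph{neighbours} if they differ in one entry.

\begin{definition}[\cite{wu}]\label{def:central}
For $\eta>0$ and $c\in[0,1]$, the tuple satisfies the $(\eta,c)$-central condition if
\[
\log\E[e^{-\eta\te}]\le -c\eta R .
\]
The case $c=0$ is called the $\eta$-central condition. In that case we read $cR$ as $0$, even if $R=\infty$.
\end{definition}

If $\E[e^{-\eta\te}]$ and $\bar I$ are finite, then the negative part of $\tr$ is integrable, by \eqref{eq:dv} below. Hence $\hat R\in(-\infty,\infty]$ is well defined. If $\bar I=\infty$, we read $\hat R+\bar I/\eta'$ as $+\infty$.

The expected generalization error equals $R-\hat R$. An inequality $aR\le\hat R+\bar I/\eta'$ with $a>0$ and a finite right-hand side therefore bounds it by $\frac{1-a}{a}\hat R+\frac{\bar I}{a\eta'}$. We state all results in the excess risk form.

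\section{Main Results}
Our starting point is the following theorem.

\begin{theorem}[{\cite[Thm.~4]{wu}}, {\cite[Thm.~4]{wu2}}]\label{thm:wu}
If the $(\eta,c)$-central condition holds with $c>0$, then $cR\le\hat R+\bar I/\eta'$ for all $\eta'\in(0,\eta]$.
\end{theorem}

We often take $\eta'=\eta/2$, and we write the resulting right-hand side as
\[
\Phi=\hat R+\frac{2\bar I}{\eta}.
\]
Two examples show the difficulty with $c$. The calculations for all examples are in Appendix~\ref{app:calc}.

\begin{example}\label{ex:bern}
Let $Z$ be Bernoulli with parameter $p\in(0,1)$, let $\cW=[0,1]$, and let $\ell(w,z)=-z\log w-(1-z)\log(1-w)$. The $1$-central condition holds. Empirical risk minimization (ERM) has $\hat R\le0$ and $\bar I\le1/n$, but $R=\infty$. So the central condition alone gives no bound on $R$ in terms of $\hat R$ and $\bar I$.
\end{example}

\begin{example}\label{ex:simplex}
Let $\cW$ be the probability simplex in $\mathbb R^d$, let $Z$ be Bernoulli with parameter $1/(2n+2)$, and let $\ell(w,z)=-z\log w_1$. Consider any algorithm that treats the coordinates symmetrically when all observations are $0$. Every pair $(\eta,c)$ that satisfies Definition~\ref{def:central} has $1/(c\eta)\ge\frac12\log d$. The coefficient of $\bar I$ in \eqref{eq:intro} is therefore unbounded, although the loss is $1$-exp-concave for every $d$.
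\end{example}

\subsection{Fast Rate Bound}
The witness condition asks that a fixed fraction of $R$ come from test losses of bounded size. We also count the large losses that the algorithm incurs on its own training sample.

\begin{definition}[Witnessed Risk]
For $t\in\mathbb R$ and $u\ge0$, let
\[
\Psi(t,u)=\E[\min\{\te,\,t+u\}]+\E[(\tr-t)_+].
\]
\end{definition}

\begin{theorem}[Fast Rate with Witnessed Risk]\label{thm:main}
Suppose that the $(\eta,c)$-central condition holds with $c\in[0,1]$. Let $\eta'\in(0,\eta]$ and $u\ge0$, and put
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-\eta'/\eta}{3+\eta'u}.
\end{equation}
Then
\begin{equation}\label{eq:main}
(1-\kappa)\,cR+\kappa\,\Psi\Big(cR+\frac1\eta,\,u\Big)\ \le\ \hat R+\frac{\bar I}{\eta'} .
\end{equation}
In particular, the $\eta$-central condition alone gives $\kappa\,\Psi(1/\eta,u)\le\hat R+\bar I/\eta'$.
\end{theorem}

\begin{remark}
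The choice $\eta'=\eta$ gives Theorem~\ref{thm:wu}. For $\eta'<\eta$, note that $\Psi(t,u)$ increases to $R+\E[(\tr-t)_+]$ as $u\to\infty$. So if $c<1$ and $R>0$, the left side of \eqref{eq:main} is strictly larger than $cR$ for all large $u$.
\end{remark}

The next theorem shows that, under the central condition, $\Phi$ measures the witnessed risk plus the information and nothing else.

\begin{theorem}[Converse]\label{thm:converse}
Let $\Psi_\eta=\Psi(1/\eta,1/\eta)$. Every tuple that satisfies the $\eta$-central condition has
\[
\frac18\Big(\Psi_\eta+\frac{\bar I}{\eta}\Big)\ \le\ \Phi\ \le\ 3\Big(\Psi_\eta+\frac{\bar I}{\eta}\Big).
\]
Consequently, a family of such tuples satisfies $R\le C\Phi$ with a common constant $C$ if and only if it satisfies $R\le C'(\Psi_\eta+\bar I/\eta)$ with a common constant $C'$.
\end{theorem}

To use Theorem~\ref{thm:main}, it is enough to compare the upper tails of $\te$ and $\tr$. Neither tail has to be light. Write $W=\mathcal A(\cS,\xi)$, where $\xi$ is an independent random seed. Following \cite{be}, we call the algorithm \emph{$u$-stable} if
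\[
\ell(\mathcal A(s',\xi),z)\le\ell(\mathcal A(s,\xi),z)+u\quad\text{for all neighbours } s,s' \text{ and all } \xi,z.
\]

\begin{corollary}\label{cor:stable}
Suppose that the $(\eta,c)$-central condition holds with $c\in[0,1]$.
\begin{enumerate}
\item[(a)] If the algorithm is $u$-stable, then for all $\eta'\in(0,\eta]$, with $\kappa$ as in \eqref{eq:kappa},
\[
\big(c+\kappa(1-c)\big)R\le\hat R+\bar I/\eta' .
\]
In particular, $R\le(6+\eta u)\Phi$.
\item[(b)] If the algorithm is $\varepsilon$-differentially private, that is, $P_{W|s'}\le e^{\varepsilon}P_{W|s}$ for all neighbours $s,s'$, then $R\le6e^\varepsilon\Phi$.
\end{enumerate}
\end{corollary}

The usual stability bound $R\le\hat R+u$ needs $u=O(1/n)$ to give a fast rate. Here $u$ may be a constant, and the rate is set by $\hat R$ and $\bar I$. The value of $\kappa$ is close to the best possible.

\begin{proposition}\label{prop:opt}
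Fix $n\ge1$, $u>0$ and $0<\eta'<\eta$. Suppose that $\kappa^*R\le\hat R+\bar I/\eta'$ holds for all $u$-stable tuples that satisfy the $\eta$-central condition. Then
\[
\kappa^*\le\frac{1-\eta'/\eta}{\max\{1,\ \eta'u-1\}}.
\]
This is at most $5\kappa$, and its ratio to $\kappa$ tends to $1$ as $\eta'u\to\infty$.
\end{proposition}

The improvement cannot be recovered by tuning the parameters of Theorem~\ref{thm:wu}, as the following sequence of problems shows.

\begin{example}\label{ex:sep}
Let $n\ge2$ and $Z=(V,A)$, where $V$ is a uniform sign and $A$ is an independent Bernoulli variable with parameter $n^{-2}$. On $\cW=[-1,1]$, take
\[
\ell(w,Z)=(w-V)^2+AM|w|,\qquad W=\frac1n\sum_{i=1}^n V_i .
\]
Choose $M$ so that $\delta:=n^{-2}M\,\E|W|$ takes a prescribed value in $[n^{-1},n^{-1/2}]$. Then $R=\delta+1/n$, and Theorem~\ref{thm:main} gives the upper bound $8(\delta+3/n)$, which is at most $24R$. For every admissible choice of its parameters, the upper bound from Theorem~\ref{thm:wu} is at least $n\delta^2-1/n$. At $\delta=n^{-3/4}$ it gives only the slow rate, and at $\delta=n^{-1/2}$ it does not tend to zero.
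\end{example}

\subsection{Exp-Concave Losses}
In this subsection $\cW\subseteq\mathbb R^d$ is convex and the loss is \emph{$\eta$-exp-concave}, meaning that $w\mapsto e^{-\eta\ell(w,z)}$ is concave for every $z$. The loss may be nonsmooth, and may be infinite on the boundary of $\cW$. Examples include portfolio selection and the estimation of mixture weights under log-loss, with arbitrary density ratios and arbitrary misspecification. Every algorithm satisfies the $\eta$-central condition in this setting; see \cite{erven} or Appendix~\ref{app:barrier}.

We begin with a counterpart of the regularized ERM bound in \cite[Lemma~1]{wu}.

\begin{lemma}\label{lem:barrier}
Let $\cW$ be the probability simplex, and let
\[
W=\argmin_{w\in\cW}\ \sum_{i=1}^n\ell(w,Z_i)-\frac4\eta\sum_{j=1}^d\log w_j .
\]
Then $R\le7\Phi$.
\end{lemma}

Sampling algorithms need not be stable or private when the loss is unbounded. If their output is log-concave, stability in KL divergence \cite{raginsky} is enough, and it enters only through a logarithm. Densities are taken with respect to Lebesgue measure on the affine hull of $\cW$.

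\begin{theorem}[Log-Concave Algorithms]\label{thm:lc}
Suppose that $P_{W|s}$ has a log-concave density for every sample $s$, and that $D(P_{W|s}\|P_{W|s'})\le K<\infty$ for all neighbours $s,s'$. Then $\Psi(1/\eta,u)\ge\frac67R$ for $u=(4+\log(1+K))/\eta$. Consequently,
\[
R\le\frac76\big(10+\log(1+K)\big)\,\Phi .
\]
\end{theorem}

The Gibbs algorithm with prior $\pi$ and inverse temperature $\gamma>0$ draws $W$ from
\[
P_{W|\cS}(dw)\ \propto\ e^{-\gamma\sum_{i=1}^n\ell(w,Z_i)}\,\pi(dw).
\]
For the log-loss, $\gamma=\eta=1$ gives the ordinary Bayesian posterior.

\begin{theorem}[Gibbs Algorithm]\label{thm:gibbs}
Let the loss be $\eta$-exp-concave, and let $\pi$ have a log-concave density.
\begin{enumerate}
\item[(a)] For every $\gamma>0$,
\[
R\le\frac73\big(5+\log(1+2\gamma/\eta)\big)\,\Phi .
\]
\item[(b)] For every $\gamma\in(0,\eta]$,
\[
\frac1{19}\,\Phi\le R\le15\,\Phi .
\]
\item[(c)] For every $n\ge1$ and $\gamma\ge e^2$, there is such a problem with $d=1$, $\eta=1$ and $\Phi>0$ on which $R\ge\frac1{22}(\log\gamma-2)\,\Phi$. Hence the logarithms in (a) and in Theorem~\ref{thm:lc} are necessary.
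\end{enumerate}
\end{theorem}

Example~\ref{ex:simplex} covers both the algorithm of Lemma~\ref{lem:barrier} and the Gibbs algorithm with the uniform prior. These dimension-free constants therefore cannot be obtained by verifying the hypothesis of Theorem~\ref{thm:wu}.

For $\gamma<\eta$, the information term can be replaced by a quantity that depends only on the prior and the risk.

\begin{corollary}\label{cor:res}
In the setting of Theorem~\ref{thm:gibbs}, if $\gamma<\eta$, then
\[
R\le\frac{11}{1-\gamma/\eta}\ \inf_Q\Big\{\E_{w\sim Q}[\mathcal R(w)]+\frac{D(Q\|\pi)}{\gamma n}\Big\},
\]
where the infimum is over all probability measures on $\cW$.
\end{corollary}

The assumption on the prior cannot simply be dropped. In Example~\ref{ex:bern} with $\pi$ uniform on $\{0,p\}$, the infimum is at most $(\log2)/(\gamma n)$, while $R=\infty$.

\subsection{Intermediate Rate Bound}
The same argument applies when the central condition holds only up to a slack $\epsilon$. For stable algorithms, this sharpens \cite[Thm.~5]{wu} and extends it to $c=0$.

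\begin{theorem}\label{thm:inter}
Suppose that the algorithm is $u$-stable and that
\begin{equation}\label{eq:slack}
\log\E[e^{-\eta\te}]\le-c\eta R+\eta\epsilon
\end{equation}
for some $\eta>0$, $c\in[0,1]$ and $\epsilon\ge0$. Then, for $\eta'\in(0,\eta]$ and $\kappa$ as in \eqref{eq:kappa},
\[
\big(c+\kappa(1-c)\big)R\le\hat R+\bar I/\eta'+\epsilon .
\]
In particular, let $\alpha\in[0,1]$, and suppose that \eqref{eq:slack} holds with $c=0$ and $\eta=\epsilon^{1-\alpha}$ for all $\epsilon\in(0,1]$. If $0<\bar I\le1$, then
\[
R\le(6+u)\big(\hat R+3\bar I^{1/(2-\alpha)}\big).
\]
\end{theorem}

\begin{table}[h]
\centering
\caption{Constants in $R\le C\Phi$ under the $\eta$-central condition}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Further assumption & $C$ & Reference\\ \hline
None & no finite value & Example~\ref{ex:bern}\\
$(\eta,c)$-central condition & $1/c$ & \cite{wu}\\
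$(u,c)$-witness condition & $(2+\eta u)/c$ & \cite{gm,wu}\\ \hline
$u$-stable algorithm & $6+\eta u$ & Corollary~\ref{cor:stable}\\
$\varepsilon$-differentially private algorithm & $6e^\varepsilon$ & Corollary~\ref{cor:stable}\\
Exp-concave loss, log-barrier regularized ERM & $7$ & Lemma~\ref{lem:barrier}\\
Exp-concave loss, Gibbs with log-concave prior & $\frac73(5+\log(1+2\gamma/\eta))$ & Theorem~\ref{thm:gibbs}\\ \hline
\end{tabular}
\end{table}

\subsection{Connection to other works}
Table~\ref{tab} summarizes the conditions. The closest earlier results are Theorem~\ref{thm:wu} and those of Gr\"unwald and Mehta \cite{gm}. Both bound the annealed risk $-\frac1{\eta'}\log\E[e^{-\eta' r}]$, as Zhang \cite{zhang} did, and then compare it with the excess risk through an assumption on the test loss. The $(u,c)$-witness condition $\E[\te\mathbf 1\{\te\le u\}]\ge cR$ implies $\Psi(1/\eta,u)\ge cR$. Theorem~\ref{thm:main} thus recovers the bound that \cite{wu} derives from that condition, with $3+\eta'u$ in place of $1+\eta'u$.

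Our scalar inequality \eqref{eq:gm} is the comparison behind \cite[Lemma~13]{gm}, and it generalizes classical comparisons of the KL and Hellinger divergences \cite{bm}. The new step is to reduce the slope of the loss above a threshold before changing measure. This keeps a term for the training tail that the annealed risk discards.

Assumptions in the role of $c>0$ remain common in later work. Syring and Martin \cite{sm} use a pointwise form of the $(\eta,c)$-central condition for Gibbs posteriors. Khribch and Alquier \cite{ka} prove a mutual information bound for the R\'enyi risk, and pass to the KL risk by assuming that the two divergences are comparable. Corollary~\ref{cor:res} has the form of the in-expectation bounds for generalized Bayes in \cite{zhang,gm}, but controls the full excess risk without such an assumption. Compton et al.\ \cite{compton} obtain minimax KL rates for well-specified mixtures with unbounded density ratios, using estimators designed for that purpose. Our question concerns the bound for a given algorithm, and we claim no new minimax rate.

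The fast rates for conditional mutual information in \cite{gsz} require a bounded loss and a Bernstein condition. Wang and Mao \cite{wm} earlier combined stability with information measures, using the stability parameter as a factor in bounds with conditional information terms. Here stability is used only to compare two tails, and the information term is the unconditional one of \cite{bu,wu}. As in those two works, our results hold in expectation, and $\bar I$ can be infinite for a deterministic algorithm.

Three tools in the proofs are known. The multiplicative stability of the log-barrier is familiar from online learning \cite{lwz}. The comparison with the exponential law in Lemma~\ref{lem:ifr} is classical for distributions with increasing failure rate \cite{bp}. Identity \eqref{eq:J} is a replace-one form of the symmetrized KL characterization of the Gibbs algorithm \cite{aminian}.

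\appendix
We use the Donsker--Varadhan inequality $\E_P[\phi]\le D(P\|Q)+\log\E_Q[e^\phi]$. Applying it to $P_{WZ_i}$ and $P_W\otimes\mu$, and averaging over $i$, gives
\begin{equation}\label{eq:dv}
\E[\phi(\tr)]\le\bar I+\log\E[e^{\phi(\te)}]\le\bar I+\E[e^{\phi(\te)}-1].
\end{equation}
We also use $n\bar I\le I(W;\cS)\le\E[D(P_{W|\cS}\|\pi)]$, which holds for every $\pi$ because the observations are independent. For the Gibbs algorithm, this gives
\begin{equation}\label{eq:free}
\hat R+\frac{\bar I}\gamma\le\hat R+\frac{\E[D(P_{W|\cS}\|\pi)]}{\gamma n}
=-\frac1{\gamma n}\,\E\Big[\log\int e^{-\gamma\sum_ir(w,Z_i)}\pi(dw)\Big].
\end{equation}
Throughout, $k(x)=e^{-x}-1+x\ge0$.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{lemma}\label{lem:scalar}
Let $\theta\in(0,1]$, $B\ge0$, $\kappa=(1-\theta)/(3+\theta B)$ and $h(x)=x-\kappa(x-1)_+$. For all real $x$, and in the limit for $x=+\infty$,
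\begin{equation}\label{eq:scalar}
\frac{1-e^{-\theta h(x)}}\theta\ \ge\ (1-\kappa)(1-e^{-x})+\kappa\min\{x,B+1\}.
\end{equation}
\end{lemma}
\begin{proof}
Put
\[
G(x)=\frac{1-e^{-\theta x}}\theta-(1-e^{-x}),\qquad L(x)=\frac{e^{-\theta h(x)}-e^{-\theta x}}\theta .
\]
For $x\le B+1$, the difference of the two sides of \eqref{eq:scalar} is $G(x)-L(x)-\kappa k(x)$.

\emph{Case $x\le0$.} Here $L(x)=0$. By the weighted AM--GM inequality,
\begin{equation}\label{eq:amgm}
\big(G-(1-\theta)k\big)'(x)=e^{-\theta x}-\theta e^{-x}-(1-\theta)\le0\qquad(x\in\mathbb R).
\end{equation}
Since $G(0)=k(0)=0$, we get $G(x)\ge(1-\theta)k(x)\ge\kappa k(x)$.

\emph{Case $0\le x\le B+1$.} The function $(1+\theta x)G(x)-(1-\theta)k(x)$ vanishes at $0$ and has derivative $\theta x(e^{-\theta x}-e^{-x})\ge0$. Hence
\begin{equation}\label{eq:gm}
(1+\theta x)G(x)\ge(1-\theta)k(x).
\end{equation}
Next we use $(x-1)_+\le k(x)$, $h(x)\ge(1-\kappa)x$ and $e^{(1-\kappa)\theta x}\ge(1-\kappa)(1+\theta x)$ to obtain
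\[
L(x)\le(x-h(x))\,e^{-\theta h(x)}\le\frac{\kappa\,k(x)}{(1-\kappa)(1+\theta x)}.
\]
Since $\kappa\le(1-\theta)/3$, we have $1/(1-\kappa)\le3/(2+\theta)\le2-\theta$. Therefore
\[
(1+\theta x)(G-L-\kappa k)(x)\ge k(x)\big[1-\theta-\kappa(2-\theta)-\kappa(1+\theta+\theta B)\big]=0 .
\]

\emph{Case $x>B+1$.} The difference of the two sides of \eqref{eq:scalar} has derivative $(1-\kappa)(e^{-\theta h(x)}-e^{-x})\ge0$, and it is nonnegative at $B+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove that every real $s$ with $\log\E[e^{-\eta\te}]\le-\eta s$ satisfies
\begin{equation}\label{eq:general}
(1-\kappa)s+\kappa\,\Psi(s+1/\eta,u)\le\hat R+\bar I/\eta'.
\end{equation}
We may assume that $\hat R$ and $\bar I$ are finite. Then $P_{WZ_i}\ll P_W\otimes\mu$, so $\te$ is finite with positive probability. Definition~\ref{def:central} then forces $cR<\infty$, and the theorem is the case $s=cR$.

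Let $\theta=\eta'/\eta$, $B=\eta u$, $X=\eta(\te-s)$ and $Y=\eta(\tr-s)$, so that $\E[e^{-X}]\le1$. Apply \eqref{eq:dv} with $\phi(r)=-\theta h(\eta(r-s))$, and then Lemma~\ref{lem:scalar}:
\[
\E[h(Y)]+\frac{\bar I}\theta\ \ge\ \E\Big[\frac{1-e^{-\theta h(X)}}\theta\Big]\ \ge\ \kappa\,\E[\min\{X,B+1\}].
\]
Adding $\kappa\E[(Y-1)_+]$ to both ends gives
\[
\eta(\hat R-s)+\frac{\bar I}\theta\ \ge\ \kappa\big(\E[\min\{X,B+1\}]+\E[(Y-1)_+]\big)=\kappa\eta\big(\Psi(s+1/\eta,u)-s\big).
\]
Dividing by $\eta$ proves \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
If $\bar I$ or $\hat R$ is infinite, then all three expressions are infinite, so assume that both are finite. Theorem~\ref{thm:main} with $c=0$, $\eta'=\eta/2$ and $u=1/\eta$ gives $\Psi_\eta\le7\Phi$. With $\eta'=\eta$ it gives $\hat R+\bar I/\eta\ge0$, that is, $\bar I/\eta\le\Phi$. Adding these proves the first inequality.

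For the second, we claim that
\begin{equation}\label{eq:conv}
e^{\min\{x,1\}}-1\le3\min\{x,2\}-2(1-e^{-x}).
\end{equation}
For $x\le1$, this says that $k(-x)\le2k(x)$. The function $k(x)/x^2=\int_0^1(1-a)e^{-ax}da$ is decreasing, so $k(-x)/k(x)$ is increasing. Its value at $x=1$ is $e(e-2)<2$. On $[1,2]$, the left side of \eqref{eq:conv} is constant and the right side increases. For $x\ge2$, the right side is at least $4>e-1$. This proves the claim.

Let $X=\eta\te$ and $Y=\eta\tr$. By \eqref{eq:dv}, \eqref{eq:conv} and $\E[e^{-X}]\le1$,
\[
\eta\hat R=\E[\min\{Y,1\}]+\E[(Y-1)_+]\le\bar I+3\E[\min\{X,2\}]+\E[(Y-1)_+]\le\bar I+3\eta\Psi_\eta .
\]
Add $2\bar I$ and divide by $\eta$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:stable} and Theorem~\ref{thm:inter}}
\begin{proof}
Let $W^{(i)}$ be the output when $Z_i$ is replaced by an independent copy and the seed is kept. Then $(W^{(i)},Z_i)$ has law $P_W\otimes\mu$.

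For a $u$-stable algorithm, $r(W^{(i)},Z_i)\le r(W,Z_i)+u$. Averaging over $i$ gives $\E[(\te-t-u)_+]\le\E[(\tr-t)_+]$, and so
\[
\Psi(t,u)\ge R\qquad\text{for every real }t .
\]
Substituting this and $s=cR-\epsilon$ in \eqref{eq:general} proves the first claim of Theorem~\ref{thm:inter}. The case $\epsilon=0$ is Corollary~\ref{cor:stable}(a), where $\eta'=\eta/2$ gives $\kappa=1/(6+\eta u)$. For the second claim of Theorem~\ref{thm:inter}, take $\epsilon=\bar I^{1/(2-\alpha)}$ and $\eta'=\eta/2$. Then $\bar I/\eta'=2\epsilon$ and $1/\kappa\le6+u$.

For a private algorithm, $P_W\otimes\mu\le e^\varepsilon P_{WZ_i}$, so $\E[(\tr-1/\eta)_+]\ge e^{-\varepsilon}\E[(\te-1/\eta)_+]$. Also $\E[\min\{\eta\te,1\}]\ge\E[1-e^{-\eta\te}]\ge0$. Hence $\Psi(1/\eta,0)\ge e^{-\varepsilon}R$. Now apply Theorem~\ref{thm:main} with $c=0$, $u=0$ and $\eta'=\eta/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}
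\begin{proof}
Fix a rational $q\in(0,1)$ and an integer $N$ such that $qN$ is an integer. Let $\mu$ be uniform on $\{1,\dots,N\}$. Let $\cW$ consist of all subsets of size $qN$, together with one more element $w^*$. For $\lambda>0$, put $v(\lambda)=-\frac1\lambda\log(1-q+qe^{-\lambda u})$, and define
\[
\ell(w,z)=u\,\mathbf 1\{z\in w\}\quad(w\ne w^*),\qquad \ell(w^*,z)=v(\eta).
\]
By Jensen's inequality $v(\eta)<qu$, so $w^*$ minimizes the risk. Every algorithm that outputs only subsets is $u$-stable, satisfies $\E[e^{-\eta\te}]=1$, and has $R=qu-v(\eta)$.

Use the Gibbs algorithm with $\gamma=\eta'$ and the uniform prior on the subsets. As $N\to\infty$, the sample points are distinct with probability tending to one. Under the prior, the membership indicators of $n$ distinct points converge in law to independent Bernoulli variables with parameter $q$. The loss is bounded, so the right side of \eqref{eq:free} tends to $v(\eta')-v(\eta)$. Thus
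\[
\kappa^*\le\frac{v(\eta')-v(\eta)}{qu-v(\eta)}.
\]
As $q\to0$, this ratio tends to $G(B)/k(B)$, where $\theta=\eta'/\eta$, $B=\eta u$, and $G$ is as in the proof of Lemma~\ref{lem:scalar}. By \eqref{eq:amgm}, the limit is at most $1-\theta$. If $\theta B>1$, it is also at most $(1-\theta)/(\theta B-1)$, because $\theta G(B)\le1-\theta$ and $\theta k(B)\ge\theta B-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
Write $F_z(w)=e^{-\eta r(w,z)}$. This function is concave and nonnegative, and $F_z(w^*)=1$. It is therefore positive on the relative interior of $\cW$.

We first recall why the central condition holds. For $w\in\cW$ and $0<a\le1/2$, concavity and the optimality of $w^*$ give
\[
\E\big[a^{-1}\log\big(1+a(F_Z(w)-1)\big)\big]\le-a^{-1}\eta\,\mathcal R((1-a)w^*+aw)\le0 .
\]
The integrand is at least $-2\log2$, and it increases to $F_Z(w)-1$ as $a\downarrow0$. Hence $\E[F_Z(w)]\le1$ for every $w$.

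\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
On the simplex, each $\ell(\cdot,z)$ is convex and bounded below, and it is continuous on the relative interior. So the minimizer exists, is unique, and has positive coordinates. Let $w$ and $w'$ be the minimizers for two neighbours.

Multiply both objectives by $\eta$. Take the directional derivative of the first at $w$ in the direction $w'-w$, and that of the second at $w'$ in the direction $w-w'$. Their sum is nonnegative, and it has three parts.
\begin{itemize}
\item The $n-1$ shared losses contribute at most $0$, by convexity.
\item Each of the two other losses contributes at most $1$, because $F_z((1-a)w+aw')\ge(1-a)F_z(w)$, and likewise with $w$ and $w'$ exchanged.
\item The barrier contributes $-4\sum_j(w_j'/w_j+w_j/w_j'-2)$.
\end{itemize}
The terms of the last sum are nonnegative, so each is at most $1/2$. This gives $w_j'\ge w_j/2$ for all $j$, and hence $2w'-w\in\cW$. By concavity, $F_z(w')\ge F_z(w)/2$ for every $z$. The algorithm is thus $u$-stable with $\eta u=\log2$, and Corollary~\ref{cor:stable}(a) applies.
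\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}}
\begin{lemma}\label{lem:ifr}
Let $\nu$ have a log-concave density on $\cW$, and let $F\ge0$ be concave with $\nu(F>0)=1$. Put $m=\E_\nu[F]$, $\delta=\E_\nu[\log(m/F)]$ and $\Lambda(y)=-\log\nu(F>y)$. Then $m<\infty$, and:
\begin{enumerate}
\item[(i)] $\delta\le0.58$ and $\E_\nu[e^{F/(2m)}]\le2$;
\item[(ii)] $\E_\nu[(\log(a/F))_+]\le\min\{a/m,\ a\Lambda(b)/b\}$ for $0<a\le b$;
\item[(iii)] $\operatorname{Var}_\nu(F/m)\le7\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pr\'ekopa's theorem \cite{prekopa} states that $\nu((1-\lambda)A+\lambda A')\ge\nu(A)^{1-\lambda}\nu(A')^\lambda$ for convex sets $A,A'$ and $\lambda\in(0,1)$. Applied to the superlevel sets of $F$, it shows that $\Lambda:[0,\infty)\to[0,\infty]$ is convex. Also $\Lambda(0)=0$ and $\Lambda(y)\to\infty$ as $y\to\infty$, so $m<\infty$.

The convex function $\Lambda(y)-y/m$ vanishes at $0$. Hence $\nu(F>y)-e^{-y/m}$ changes sign at most once, from positive to negative. Its integral over $(0,\infty)$ is zero. Let $T$ be a standard exponential variable. It follows that $\E_\nu[(F/m-a)_+]\le\E[(T-a)_+]$ for all $a$. The means agree, so
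\begin{equation}\label{eq:cx}
\E_\nu[\varphi(F/m)]\le\E[\varphi(T)]\qquad\text{for every convex $\varphi$ on $(0,\infty)$.}
\end{equation}
Part (i) follows, since $\E[-\log T]$ is Euler's constant and $\E[e^{T/2}]=2$.

For (ii), we have $\E_\nu[(\log(a/F))_+]=\int_0^a\nu(F\le y)\,dy/y$. By \eqref{eq:cx}, this is at most $\int_0^a(1-e^{-y/m})\,dy/y\le a/m$. The other bound follows from $\nu(F\le y)\le\Lambda(y)\le y\Lambda(b)/b$ for $y\le b$.

For (iii), put $g=F/m$, so that $\delta=\E_\nu[g-1-\log g]$. On $\{g\le1\}$ we have $(g-1)^2\le2(g-1-\log g)$. Suppose that $\nu(g>1)>0$. Given $g>1$, the negative log-survival function of $g-1$ is $y\mapsto\Lambda(m+my)-\Lambda(m)$. This function is convex, vanishes at $0$, and is at least $\Lambda(my)$. So the conditional mean $\tau$ of $g-1$ is at most $\E_\nu[g]=1$, and the argument for \eqref{eq:cx} gives $\E_\nu[(g-1)^2\mid g>1]\le2\tau^2$. By Jensen's inequality,
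\[
\E_\nu[g-1-\log g\mid g>1]\ge\tau-\log(1+\tau)\ge(1-\log2)\tau^2 .
\]
Since $2/(1-\log2)<7$, adding the contributions of the two events proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Fix $i$, and let $\cS'$ be $\cS$ with $Z_i$ replaced by an independent copy $Z'$. Condition on $(\cS,Z')$, and put
\[
\nu=P_{W|\cS},\qquad\nu'=P_{W|\cS'},\qquad F=F_{Z_i},\qquad m=\E_\nu[F],\qquad m'=\E_{\nu'}[F].
\]
The Donsker--Varadhan inequality with $\phi=F/(2m')$, together with Lemma~\ref{lem:ifr}(i), gives
\begin{equation}\label{eq:means}
m/m'\le2D(\nu\|\nu')+2\log2 .
\end{equation}
In particular, $m/m'\le2(1+K)$.

Draw $W\sim\nu$ and $W'\sim\nu'$ independently, and let $Y=-\log F(W)$ and $X=-\log F(W')$. Write $\E'$ for the expectation given $(\cS,Z')$. Let $B=\eta u=4+\log(1+K)$. Pointwise,
\[
(X-1-B)_+\le(Y-1)_++(X-B-\max\{Y,1\})_+ .
\]
Therefore
\begin{equation}\label{eq:Delta}
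\E'[(X-1-B)_+]\le\E'[(Y-1)_+]+\Delta,\qquad
\Delta:=\E'\Big[\Big(\log\frac{e^{-B}\min\{F(W),e^{-1}\}}{F(W')}\Big)_+\Big].
\end{equation}
Let $p=\nu'(F\le e^{-1})$. Apply Lemma~\ref{lem:ifr}(ii) to $\nu'$ with $b=e^{-1}$, for each fixed value of $W$, and then average over $W$. This gives
\[
\Delta\le e^{-B}\min\{2(1+K),\ -\log(1-p)\}\le\tfrac83(1+K)e^{-B}p=\tfrac83e^{-4}p .
\]
The second inequality uses the first entry of the minimum if $p\ge3/4$, and $-\log(1-p)\le2p$ otherwise. Since $k\ge0$, and $k\ge e^{-1}$ on $[1,\infty]$, we have $p\le e\,\E'[k(X)]$. As $\frac83e^{-3}<\frac17$, we conclude that
\[
\Delta\le\min\big\{1,\ \tfrac17\E'[k(X)]\big\}.
\]

Now take expectations in \eqref{eq:Delta} and average over $i$. Then $X$ has the law of $\eta\te$, and $Y$ has the law of $\eta\tr$. Adding $\E[\min\{X,1+B\}]$ to both sides gives
\[
\eta R\le\eta\Psi(1/\eta,u)+\min\big\{1,\ \tfrac17\E[k(\eta\te)]\big\}.
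\]
If $R=\infty$, this shows that $\Psi(1/\eta,u)=\infty$. Otherwise, the central condition gives
\begin{equation}\label{eq:kR}
\E[k(\eta\te)]=\eta R+\E[e^{-\eta\te}]-1\le\eta R,
\end{equation}
and so $\Psi(1/\eta,u)\ge\frac67R$. Finally, Theorem~\ref{thm:main} with $c=0$ and $\eta'=\eta/2$ gives $\Psi(1/\eta,u)\le(6+B)\Phi$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gibbs} and Corollary~\ref{cor:res}}
Let $\beta=\gamma/\eta$. Each $F_z$ is bounded above by an affine function, and $\pi$ has moments of all orders. So the Gibbs posterior is well defined, and its density is log-concave.

We keep the notation of the preceding proof and put $\tilde F=F_{Z'}$. Then $d\nu/d\nu'$ is proportional to $(F/\tilde F)^\beta$, and hence
\begin{equation}\label{eq:J}
J:=D(\nu\|\nu')+D(\nu'\|\nu)=\beta\big(\E_\nu[\log F]-\E_{\nu'}[\log F]\big)+\beta\big(\E_{\nu'}[\log\tilde F]-\E_\nu[\log\tilde F]\big).
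\end{equation}
All four expectations are finite by Lemma~\ref{lem:ifr}. Swapping $Z_i$ and $Z'$ exchanges the two brackets.

\begin{proof}[Proof of (a)]
By Jensen's inequality, Lemma~\ref{lem:ifr}(i) and \eqref{eq:means}, the first bracket in \eqref{eq:J} is at most
\[
\log(m/m')+0.58\le\log\big(2D(\nu\|\nu')+2\log2\big)+0.58 .
\]
The second bracket satisfies the same bound with $\nu$ and $\nu'$ exchanged. We use the concavity of the logarithm, and then $\log y\le\sqrt y-2(1-\log2)\le\sqrt y-0.58$, to get
\[
J\le2\beta\big(\log(J+2\log2)+0.58\big)\le2\beta\sqrt{J+4}.
\]
Thus $J^2\le4\beta^2J+16\beta^2$, which implies $J\le4\beta^2+4\beta$. This holds for every pair of neighbours, so Theorem~\ref{thm:lc} applies with $1+K=(1+2\beta)^2$.
\end{proof}

\begin{proof}[Proof of (b)]
The upper bound follows from (a), since $\frac73(5+\log3)<15$. For the lower bound we may assume that $R<\infty$. Put
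\[
g=F/m',\qquad\delta=\E_{\nu'}[-\log g],
\]
and define $\tilde\delta$ in the same way from $\tilde F$ and $\nu$. The Donsker--Varadhan inequality and Lemma~\ref{lem:ifr}(iii) give
\[
2\E_\nu[\log g]\le D(\nu\|\nu')+\log\E_{\nu'}[g^2]\le D(\nu\|\nu')+7\delta .
\]
The first bracket in \eqref{eq:J} equals $\E_\nu[\log g]+\delta$, so it is at most $\frac12D(\nu\|\nu')+\frac92\delta$. By symmetry and $\beta\le1$, we get $J\le\frac12J+\frac92(\delta+\tilde\delta)$. That is, $J\le9(\delta+\tilde\delta)$.

Next,
\[
\delta=\log m'+\E'[X]\le m'-1+\E'[X]=\E'[k(X)],
\]
so $\E[\tilde\delta]=\E[\delta]\le\eta R$ by \eqref{eq:kR}. The pairs $(W,Z_i)$ and $(W',Z_i)$ have laws $P_{WZ_i}$ and $P_W\otimes\mu$. Data processing and symmetry therefore give
\[
I(W;Z_i)\le\E[D(\nu\|\nu')]=\tfrac12\E[J]\le9\eta R .
\]
Finally, $J\ge0$ in \eqref{eq:J} says that
\[
\E_\nu[-\log F]+\E_{\nu'}[-\log\tilde F]\le\E_{\nu'}[-\log F]+\E_\nu[-\log\tilde F].
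\]
Taking expectations gives $\hat R\le R$. Hence $\Phi\le R+18R$.
\end{proof}

\begin{proof}[Proof of (c)]
Take Example~\ref{ex:bern} with $p=1/(n+1)$ and the uniform prior. Given $N=\sum_iZ_i$, the output has the law $\mathrm{Beta}(\gamma N+1,\gamma(n-N)+1)$. It depends on the sample only through $N$, so $\bar I\le1/n$ by \eqref{eq:count} below.

The digamma function satisfies $\psi(x)\le\log x\le\psi(x+1)$. Hence, for $N\ge1$,
\[
\E[-\log W\mid N]=\psi(\gamma n+2)-\psi(\gamma N+1)\le\log\frac nN+\frac2{\gamma n}.
\]
The same bound holds for $1-W$ with $n-N$ in place of $N$, when $N<n$. So the expected empirical loss exceeds its minimum by at most $2/(\gamma n)$. This gives $\hat R\le2/n$ and $\Phi\le4/n$.

On the other hand, $\mathcal R(w)\ge p\log(p/w)+(1-p)\log(1-p)\ge p\log(p/w)-p$. The event $N=0$ has probability at least $1/e$, and on it $W$ has mean $1/(\gamma n+2)$. Since $p(\gamma n+2)\ge\gamma/2$ and $p\ge1/(2n)$, Jensen's inequality gives
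\[
R\ge\frac pe\Big(\log\frac\gamma2-1\Big)\ge\frac{\log\gamma-2}{2en}\ge\frac{\log\gamma-2}{22}\,\Phi .
\]
Here $R>0$ because $W\ne p$ almost surely, and so $\Phi>0$ by (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
Apply Theorem~\ref{thm:lc} with $1+K=(1+2\beta)^2\le9$, and Theorem~\ref{thm:main} with $c=0$ and $\eta'=\gamma$. This gives
\[
R\le\frac76\cdot\frac{7+\log9}{1-\beta}\Big(\hat R+\frac{\bar I}\gamma\Big)\le\frac{11}{1-\beta}\Big(\hat R+\frac{\bar I}\gamma\Big).
\]
By the Donsker--Varadhan inequality, the right side of \eqref{eq:free} is at most $\E_{w\sim Q}[\mathcal R(w)]+D(Q\|\pi)/(\gamma n)$ for every $Q$.
\end{proof}

\subsection{Calculation Details}\label{app:calc}
\emph{Example~\ref{ex:bern}.} The function $e^{-\ell(w,z)}$ is affine in $w$, so the $1$-central condition holds. ERM outputs $N/n$, where $N=\sum_iZ_i$. This equals $0$ with positive probability, and $\mathcal R(0)=\infty$. Given $N$, the variable $Z_i$ is Bernoulli with parameter $N/n$. Bounding the KL divergence by the $\chi^2$ divergence gives
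\begin{equation}\label{eq:count}
I(N;Z_i)\le\frac{\E[(N/n-p)^2]}{p(1-p)}=\frac1n .
\end{equation}

\emph{Example~\ref{ex:simplex}.} Let $p=1/(2n+2)$. Here $w^*=(1,0,\dots,0)$ and $r=\ell\ge0$. When all observations are $0$, the conditional mean of $W_1$ is $1/d$. Jensen's inequality then gives $R\ge p(1-p)^n\log d$. Also $\te=0$ with probability at least $1-p$. Any admissible pair therefore satisfies $c\eta R\le-\log(1-p)\le p/(1-p)$, and so
\[
\frac1{c\eta}\ge(1-p)^{n+1}\log d\ge\frac12\log d .
\]

\emph{Example~\ref{ex:sep}.} Here $w^*=0$ and $r(w,Z)=w^2-2wV+AM|w|$. Since $\E[W^2]=1/n$, we have $R=\delta+1/n$ and $\hat R=\delta-1/n$. Given $W$, the sign $V_i$ has mean $W$, and $A_i$ is independent of $(W,V_i)$. Pinsker's inequality and the $\chi^2$ bound give $1/(2n)\le\bar I\le1/n$.

The $\frac12$-central condition holds, because $\E[e^{-\te/2}]\le\E[e^{-W^2/2}\cosh W]\le1$. Replacing $V_i$ by a fresh sign in $r(W,Z_i)$, while keeping $W$ and $A_i$, produces a copy of $\te$ and changes the value by at most $4$. Hence $\Psi(t,4)\ge R$ for all $t$. Theorem~\ref{thm:main} with $c=0$, $\eta=\frac12$, $\eta'=\frac14$ and $u=4$ gives
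\[
R\le8(\hat R+4\bar I)\le8(\delta+3/n).
\]

Now let $(\eta,c)$ be any pair that satisfies Definition~\ref{def:central} with $c>0$. Restricting the expectation to $\{A=0\}$ and applying Jensen's inequality gives
\[
c\eta R\le-\log(1-n^{-2})+\eta/n\le2n^{-2}+\eta/n .
\]
The best bound from Theorem~\ref{thm:wu} for this pair has $\eta'=\eta$, and it satisfies
\[
\frac{\eta\hat R+\bar I}{c\eta}\ \ge\ R\,\frac{\eta(\delta-1/n)+1/(2n)}{\eta/n+2n^{-2}}\ \ge\ R\min\Big\{n\delta-1,\ \frac n4\Big\}=n\delta^2-\frac1n .
\]
The last equality uses $n\delta-1\le\sqrt n-1\le n/4$.

\end{document}
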